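# Convex reweighting and the optimal bias exponent in finite-negative contrastive learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** With $M$ sampled negatives, the InfoNCE gradient generally misses its infinite-negative limit by a bias of order $1/M$. This paper asks how much of that bias can be removed without changing the objective and without allowing large updates. We fix the anchor and assume independent, identically distributed negatives, bounded gradient factors, and exponential weights in an interval with endpoint ratio $\kappa$. We prove that the least worst-case bias of a bounded estimator is $\exp(-(\mathcal E(\kappa)+o(1))M)$, with an explicit exponent $\mathcal E$. It is attained by nonnegative weights that sum to one, require no knowledge of the interval, and preserve the leading covariance of InfoNCE. Boundedness costs nothing in the exponent exactly when $\kappa\le9$. For every $\kappa>1$, the exponent exceeds that of rejection sampling and independent Metropolis–Hastings, by a factor that tends to $8$ as $\kappa\to\infty$. The general gain is asymptotic. When $M\ll\kappa$, no convex reweighting has appreciably smaller worst-case bias than ignoring the negatives.

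**Keywords:** contrastive learning; finite-negative bias; importance resampling; Chebyshev polynomials; three-circles theorem

**Mathematics Subject Classification:** 62C20, 65C05, 41A10, 68T07

## 1. Introduction

Contrastive learning with the InfoNCE loss [2] estimates a partition function from a finite set of negatives. Zhao, Duan, Ying and Dong [1] expanded the resulting gradient and identified a bias and a conditional covariance, both of order $1/M$. They removed the bias by passing to a pairwise logistic loss related to SigLIP [3], whose gradient is unbiased for a different population objective. This leaves a natural question. *If the objective is kept, and the update must remain as well controlled as a softmax average, how small can the bias be?*

Up to the positive term, the InfoNCE gradient is a self-normalized importance sampling estimate, whose $O(1/M)$ bias is well understood [4]. Jackknife corrections raise the order of the bias [5], and iterated resampling makes it exponentially small for bounded weights [6]. Selecting one negative by rejection sampling or independent Metropolis–Hastings (IMH) also gives exponential decay [7]; see [8] for unbounded weights and [9, 10] for approximate rejection sampling.

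The sharpest result in this direction is that of Kurennoy, Yarullin and Reid [11, Proposition 4]. Under an upper bound on the density ratio alone, they show that IMH is exactly minimax in total variation among selection rules. That class allows arbitrarily small weights. Cosine scores bound the weights from both sides, and we show that IMH then fails to achieve even the optimal exponent.

Our tools have several precedents. Unbiased estimation of polynomials goes back to Halmos [12], and minimizing bias by polynomial approximation is an established method [13], recently applied to small-batch rewards [14]. Polyanskiy, Suresh and Wu [15] used the three-lines theorem for bias–variance trade-offs in population recovery. Trade-offs between degree and coefficient size appear in [16], and bounded Bernstein coefficients underlie the coin simulations of [17]. To our knowledge, the exponent below and a convex rule attaining it are new.

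Under the assumptions of Section 2, our contributions are the following.

- We prove a bias floor, valid for every $M$, for all estimators with bounded first moment.
- We construct convex weights that match its exponent $\mathcal E(\kappa)$ and retain the leading covariance found in [1]. Uniformly in $\kappa\ge2$, bias $\varepsilon\to0$ takes $(1+o(1))\log(1/\varepsilon)/\mathcal E(\kappa)$ negatives.
- We determine the full trade-off between the bias exponent and the size of the update, which has a transition at $\kappa=9$.
- We give one convex rule that attains $\mathcal E(\kappa)$ for all weight intervals simultaneously.

## 2. Preliminaries

Following [1], fix an anchor $x$, a positive target and a parameter $\theta$. For i.i.d. negatives $T_1^-,\dots,T_M^-$, put

$$U_j=\exp\big(s_\theta(x,T_j^-)/\tau\big),\qquad h_j=\tau^{-1}\nabla_\theta s_\theta(x,T_j^-),$$

and define $U_+,h_+$ in the same way from the positive target. With $\mu=\mathbb EU$, the finite-negative and infinite-negative gradients are

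$$\hat g_M=-h_++\frac{U_+h_++\sum_jU_jh_j}{U_++\sum_jU_j},\qquad g_\infty=-h_++r,\qquad r=\frac{\mathbb E[Uh]}{\mu}.\tag{2.1}$$

Estimating $g_\infty$ therefore amounts to estimating $r$.

Fix $0<a<b$ and $H>0$, and put $\kappa=b/a$. Let $\mathcal N(a,b)$ be the class of all laws $\nu$ of $(U,h)$ with $a\le U\le b$ and $\|h\|\le H$. For unrestricted cosine scores, $\kappa=e^{2/\tau}$. The tilted law is $d\nu^*=(U/\mu)\,d\nu$, so $r$ is the mean of $h$ under $\nu^*$.

**Definition 2.1** (Stable and convex estimators). An estimator $\hat r$ is a possibly randomized function of the $M$ pairs $(U_j,h_j)$. It may also depend on $a,b,H,U_+,h_+$. Its worst-case bias is

$$\operatorname{bias}(\hat r)=H^{-1}\sup_{\nu\in\mathcal N(a,b)}\|\mathbb E\hat r-r\|.$$

It is *$A$-stable* if $\mathbb E\|\hat r\|\le AH$ for every $\nu\in\mathcal N(a,b)$. It is *convex* if $\hat r=\sum_jW_jh_j$ with $W_j\ge0$ and $\sum_jW_j=1$.

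Convex estimators are $1$-stable. They include all rules that select a single negative.

**Definition 2.2** (Bias exponent). Put

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \eta=\log\frac1q,$$

and, for $0\le t\le1$,

$$I(t)=\sup_{y\ge0}\,(ty-\log\cosh y)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t).$$

For $v\ge0$, define

$$t_v=\max\{t\in[0,1]:I(t)\le\eta t+v\},\qquad \mathcal E_v(\kappa)=\eta\,t_v,\qquad \mathcal E=\mathcal E_0.\tag{2.2}$$

**Lemma 2.3** (Properties of the exponent). *The function $\mathcal E$ is positive, continuous and decreasing, and $\mathcal E=\eta$ exactly when $\kappa\le9$. Moreover,*

$$t_0\sqrt\kappa\le5,\qquad \mathcal E(\kappa)>-\log(1-1/\kappa),\qquad \lim_{\kappa\to\infty}\kappa\,\mathcal E(\kappa)=8.$$

*Proof.* The function

$$\frac{I(t)}t=\sum_{k\ge1}\frac{t^{2k-1}}{2k(2k-1)}$$

increases continuously from $0$ to $\log2$ and lies between $t/2$ and $t$. Thus $t_0=1$ exactly when $\eta\ge\log2$, that is, when $\kappa\le9$. Otherwise $t_0$ solves $I(t)/t=\eta$. This gives the first assertions.

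We have $2/\sqrt\kappa\le\eta\le2/(\sqrt\kappa-1)$ and $t_0\le\min(1,2\eta)$. Treating $\sqrt\kappa\le5$ and $\sqrt\kappa\ge5$ separately gives $t_0\sqrt\kappa\le5$. As $\kappa\to\infty$, $t_0\sim2\eta$, so $\mathcal E\sim2\eta^2\sim8/\kappa$.

For $\kappa\le9$, the remaining inequality follows from

$$1-1/\kappa=q\,(1+\kappa^{-1/2})^2.\tag{2.3}$$

For $\kappa>9$, we have $\mathcal E\ge\eta^2\ge4/\kappa>1/(\kappa-1)\ge-\log(1-1/\kappa)$. □

## 3. Theoretical diagnosis: a bias floor for stable estimators

The lower bound uses only two kinds of negatives. Fix a unit vector $e$. Let $\nu_p$ give mass $p$ to $(b,He)$ and mass $1-p$ to $(a,-He)$. Under $\nu_p$,

$$r=H\varrho(p)\,e,\qquad \varrho(p)=\frac{bp-a(1-p)}{bp+a(1-p)}.$$

We extend $p$ to complex values through

$$1-2p=\tfrac12(\zeta+\zeta^{-1}),\qquad p=-\frac{(1-\zeta)^2}{4\zeta},\qquad 1-p=\frac{(1+\zeta)^2}{4\zeta}.\tag{3.1}$$

The unit circle corresponds to $p\in[0,1]$, and

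$$|p|+|1-p|=\cosh y\quad\text{when }|\zeta|=e^{-y}.\tag{3.2}$$

**Lemma 3.1** (Three-circles inequality). *Let $\hat r$ be $A$-stable, with $\varepsilon=\operatorname{bias}(\hat r)$. For every $y>\eta$,*

$$\log\frac1\varepsilon\le\frac{y\log2+\eta\log(A+1)+\eta M\log\cosh y}{y-\eta}.\tag{3.3}$$

*Proof.* Let $c_k$ be the conditional mean of $\langle\hat r,e\rangle/H$ given that exactly $k$ negatives have weight $b$. It does not depend on $p$, and the unconditional mean is

$$F(p)=\sum_{k=0}^Mc_k\binom Mkp^k(1-p)^{M-k}.$$

Stability gives $\sum_k|c_k|\binom Mks^k(1-s)^{M-k}\le A$ for all $s\in[0,1]$. Taking $s=|p|/(|p|+|1-p|)$ and using (3.2), we obtain $|F(p)|\le A\cosh^My$ on $|\zeta|=e^{-y}$.

Let $\beta=(\zeta-q)/(1-q\zeta)$. Since $\sqrt\kappa=(1+q)/(1-q)$, formula (3.1) gives

$$\frac{bp}{a(1-p)}=-\Big(\frac{1-\beta}{1+\beta}\Big)^2,\qquad\text{hence}\qquad \varrho=-\tfrac12(\beta+\beta^{-1}).$$

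Consequently,

$$\Psi=\beta\,(F-\varrho)=\beta F+\tfrac12(1+\beta^2)$$

is holomorphic on $0<|\zeta|<1/q$, and $\Psi(q)=1/2$.

On the unit circle, $|\beta|=1$, so $|\Psi|\le\varepsilon$. On $|\zeta|=e^{-y}$, we have $|\beta|\le1$, so $|\Psi|\le(A+1)\cosh^My$. Hadamard's three-circles theorem at radius $q=e^{-\eta}$ yields

$$\tfrac12\le\varepsilon^{1-\eta/y}\big((A+1)\cosh^My\big)^{\eta/y},$$

which is (3.3). □

**Theorem 3.2** (Bias floor). *For every $\kappa>1$ and $M\ge1$, every $A$-stable estimator satisfies*

$$\operatorname{bias}(\hat r)\ge\frac{e^{-\mathcal E(\kappa)M}}{4(A+1)}.\tag{3.4}$$

*If $v\ge0$ and $\hat r_M$ is $e^{vM}$-stable for each $M$, then*

$$\limsup_{M\to\infty}-\frac1M\log\operatorname{bias}(\hat r_M)\le\mathcal E_v(\kappa).\tag{3.5}$$

*Proof.* Letting $y\to\infty$ in (3.3) gives $\varepsilon\ge q^M/2$. This proves both claims when the relevant $t_v$ equals $1$.

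Otherwise, put $t=t_v$ and $y=\operatorname{artanh}t$. Then $I(t)=ty-\log\cosh y=\eta t+v$, so

$$v+\log\cosh y=t\,(y-\eta).$$

In particular $y>\eta$. Substitution in (3.3) gives (3.5).

For $v=0$, convexity of $\operatorname{artanh}$ gives $\eta t=I(t)=\int_0^t\operatorname{artanh}s\,ds\le ty/2$. Hence $y\ge2\eta$, and (3.3) implies

$$\log(1/\varepsilon)\le2\log2+\log(A+1)+\eta tM.$$

This is (3.4). □

**Analysis.** The laws $\nu_p$ occur for actual normalized encoders in dimension at least three. Take orthonormal vectors $e_1,e_2,e_3$, and let the anchor embedding be the normalization of $e_1+\theta\omega e_2$ at $\theta=0$. For scores $-1<s_-<s_+<1$, take the two targets

$$s_\pm e_1\pm c\,e_2+\sqrt{1-s_\pm^2-c^2}\;e_3,$$

with $c>0$ small and $\omega c=\tau H$. Their gradient factors are $\pm H$. Only $p$ is unknown in the proof, so (3.4) holds even if the estimator knows the encoder and both targets. By continuity of $\mathcal E$, it extends to the full score range $[-1,1]$.

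## 4. Optimal convex reweighting via damped Chebyshev polynomials

A polynomial approximation of $1/\mu$ can be estimated without bias, but the resulting weights may be large and negative. We first find the largest Chebyshev degree for which their size remains moderate. We then make them nonnegative by adding a short rejection stage.

**Definition 4.1** (Polar form). For a polynomial $f$ of degree at most $K$, let $f[u_1,\dots,u_K]$ be the unique symmetric function, affine in each variable, with $f[u,\dots,u]=f(u)$. Put

$$\|f\|_K=\max_{[a,b]^K}\big|f[u_1,\dots,u_K]\big|.$$

We use three standard facts.

1. Independence gives $\mathbb Ef[U_1,\dots,U_K]=f(\mu)$.
2. The symmetrization of any multi-affine function with diagonal $f$ is the polar form of $f$.
3. The maximum defining $\|f\|_K$ is attained at a vertex. The vertex values are the Bernstein coefficients of $p\mapsto f(a+(b-a)p)$ in degree $K$.

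Let $T_n$ be the Chebyshev polynomial, and put $\xi(u)=(a+b-2u)/(b-a)$, so that $\xi(0)=\cosh\eta$. Define the polynomials

$$C_n(u)=\frac{T_n(\xi(u))}{\cosh n\eta},\qquad G_n(u)=\frac{1-C_n(u)}u.$$

On $[a,b]$ we have $|C_n|\le2q^n$.

**Lemma 4.2** (Size of the polar forms). *Let $v\ge0$, and let $n,N,K$ be integers with $1\le N<K$ and $0\le n\le t_vN$. Put $\gamma=\sqrt{\pi K/(K-N)}$. Then*

$$\|C_n\|_K\le2\gamma e^{vN},\qquad a\|G_n\|_K\le\frac{2n\gamma e^{vN}}{\sqrt\kappa}.\tag{4.1}$$

*Proof.* We first show that

$$\|T_k\circ\xi\|_K\le\gamma\,e^{NI(k/N)}\qquad(0\le k\le N).\tag{4.2}$$

Let $c_0,\dots,c_K$ be the Bernstein coefficients of $T_k(1-2p)$. We have $|c_0|=|c_K|=1$. For $0<j<K$, put

$$s=j/K,\qquad Z=1-s+se^{i\phi},\qquad p=se^{i\phi}/Z.$$

Then

$$Z^KT_k(1-2p)=\sum_{l=0}^Kc_l\binom Kls^l(1-s)^{K-l}e^{il\phi}.$$

Here $|p|+|1-p|=1/|Z|$. Choose $\zeta$ in (3.1) with $|\zeta|=e^{-y}\le1$. Since $T_k(1-2p)=(\zeta^k+\zeta^{-k})/2$, the definition of $I$ and (3.2) give

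$$|T_k(1-2p)|\le e^{ky}\le e^{NI(k/N)}\cosh^Ny=e^{NI(k/N)}|Z|^{-N}.$$

For $|\phi|\le\pi$,

$$|Z|^2=1-4s(1-s)\sin^2(\phi/2)\le\exp\big(-4s(1-s)\phi^2/\pi^2\big).$$

Extracting the $j$-th Fourier coefficient therefore gives

$$|c_j|\binom Kjs^j(1-s)^{K-j}\le\frac{e^{NI(k/N)}}{2\pi}\int_{-\pi}^{\pi}|Z|^{K-N}d\phi\le e^{NI(k/N)}\sqrt{\frac{\pi}{8(K-N)s(1-s)}}.$$

The binomial probability on the left is at least $(8Ks(1-s))^{-1/2}$ [18, Lemma 17.5.1]. This proves (4.2).

The convex function $I(t)-\eta t$ is at most $v$ at both ends of $[0,t_v]$. Thus (4.2) implies

$$q^k\|T_k\circ\xi\|_K\le\gamma e^{vN}\qquad(0\le k\le n).$$

Taking $k=n$ gives the bound on $C_n$.

For $G_n$, use the following identity, which follows from the Chebyshev recurrence:

$$\frac{\cosh n\eta-T_n(\xi)}{\cosh\eta-\xi}=\sum_{k=0}^{n-1}\epsilon_k\frac{\sinh(n-k)\eta}{\sinh\eta}\,T_k(\xi),\qquad\epsilon_0=1,\quad\epsilon_k=2\ \ (k\ge1).$$

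Since $u=\tfrac12(b-a)(\cosh\eta-\xi)$ and $\tfrac12(b-a)\sinh\eta=\sqrt{ab}$, we obtain

$$G_n=\frac1{\sqrt{ab}}\sum_{k=0}^{n-1}\epsilon_k\frac{\sinh(n-k)\eta}{\cosh n\eta}\,T_k\circ\xi.$$

Each hyperbolic ratio is at most $q^k$. Summing proves the second bound in (4.1). □

**Definition 4.3** (Damped Chebyshev rule). Put

$$m=\lceil4\kappa\log(2+M/\kappa)\rceil,\qquad N=M-2m-1.$$

If $N\le0$, use $W_j=U_j/\sum_iU_i$. Otherwise, set $n=\lfloor t_0N\rfloor$ and

$$Q(u)=(1-u/b)^mC_n(u),\qquad R(u)=\frac{1-Q(u)}u.$$

Writing $U_{-j}$ for the $M-1$ weights other than $U_j$, define

$$W_j=\frac{U_j\,R[U_{-j}]+Q[U_{-j}]}M,\qquad\hat r=\sum_{j=1}^MW_jh_j.\tag{4.3}$$

**Theorem 4.4** (An optimal convex rule). *For every $\kappa>1$ and $M\ge1$, the rule in Definition 4.3 is convex and satisfies*

$$\operatorname{bias}(\hat r)\le4e^{-\mathcal E(\kappa)(M-2m-1)}.\tag{4.4}$$

*Selecting negative $j$ with probability $W_j$ gives a law within half of this bound of $\nu^*$ in total variation.*

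*Moreover, as $M\to\infty$,*

$$W_j=\frac{U_j}{\sum_iU_i}+O(M^{-2}),\tag{4.5}$$

*uniformly over all samples and over $\kappa$ in any bounded range. For fixed $\nu\in\mathcal N(a,b)$, the covariance of $-h_++\hat r$ differs from that of $\hat g_M$ by $O(M^{-3/2})$.*

*Proof.* The first assertions are immediate if $N\le0$, so assume $N\ge1$.

*Normalization.* We have $\deg Q\le M-1$. By symmetrization, $\sum_jW_j$ is the polar form of $uR(u)+Q(u)=1$ in $M$ variables. Hence $\sum_jW_j=1$.

*Nonnegativity.* Put $K=M-1-m=N+m$, $z=M/\kappa$ and $\Lambda=(1-1/\kappa)^{-m}$. Since $m\ge\kappa$, the constant in Lemma 4.2 satisfies $\gamma\le\sqrt{\pi z}\le1+z$. Lemma 2.3 gives $n/\sqrt\kappa\le5z$. Therefore

$$S:=a\|G_n\|_K+\|C_n\|_K\le(1+z)(2+10z),\qquad 1+S\le(2+z)^4\le e^{m/\kappa}\le\Lambda.\tag{4.6}$$

Next, note that

$$R(u)=\frac1b\sum_{k<m}(1-u/b)^k+(1-u/b)^mG_n(u).$$

Split $M-1$ variables in $[a,b]$ into $u_1,\dots,u_m$ and a vector $w$ of length $K$. Put $\Pi_k=\prod_{i\le k}(1-u_i/b)$. For fixed $u\in[a,b]$, the function $uR[\cdot]+Q[\cdot]$ is the symmetrization of

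$$\Gamma=\frac ub\sum_{k<m}\Pi_k+\Pi_m\big(uG_n[w]+C_n[w]\big).\tag{4.7}$$

Every factor $1-u_i/b$ lies in $[0,1-1/\kappa]$, so

$$\sum_{k<m}\Pi_k\ge\Pi_m\sum_{i=1}^m(1-1/\kappa)^{-i}=\kappa(\Lambda-1)\Pi_m.$$

Using (4.6) and $u\ge a$, we conclude that

$$\Gamma\ge\Pi_m\Big(\frac ua\big(\Lambda-1-a\|G_n\|_K\big)-\|C_n\|_K\Big)\ge\Pi_m(\Lambda-1-S)\ge0.$$

Thus $W_j\ge0$.

*Bias.* By independence,

$$M\,\mathbb E[W_1\mid U_1,h_1]=U_1R(\mu)+Q(\mu).$$

The selected negative therefore has exactly the law

$$(1-Q(\mu))\,\nu^*+Q(\mu)\,\nu.\tag{4.8}$$

Its total variation distance from $\nu^*$ is at most $|Q(\mu)|$, and $\|\mathbb E\hat r-r\|\le2H|Q(\mu)|$.

By (2.3), $1-1/\kappa\le4q$. Also $(1-1/\kappa)^{m-1}\le e^{-(m-1)/\kappa}\le e/16<1/4$. Hence $\Lambda^{-1}\le q$, and

$$|Q(\mu)|\le2q^{n+1}\le2e^{-\mathcal EN}.$$

This proves (4.4) and the total variation bound.

*Comparison with softmax.* By (4.6), the last term of (4.7) is at most $\kappa S/\Lambda=O(M^{-2})$ in absolute value.

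The symmetrization of $\Pi_k$ averages over $k$ indices drawn without replacement. Drawing with replacement instead gives $(1-\bar U_{-j}/b)^k$, where the bar denotes an average. A repeated index has probability at most $k^2/(M-1)$, so the two averages differ by at most $k^2(1-1/\kappa)^k/(M-1)$.

Summing over $k<m$, and bounding the omitted geometric tail by $\kappa/\Lambda$, gives

$$MW_j=U_j/\bar U_{-j}+O(M^{-1})=U_j/\bar U+O(M^{-1}).$$

This is (4.5). It implies $\|-h_++\hat r-\hat g_M\|=O(M^{-1})$ for every sample. The covariance of $\hat g_M$ is $O(M^{-1})$ [1, Theorem 3.2], so the last claim follows from the Cauchy–Schwarz inequality. □

**Corollary 4.5** (Optimal exponent and batch size).

*(i) For fixed $\kappa>1$, the least worst-case bias is $e^{-(\mathcal E(\kappa)+o(1))M}$, both over convex estimators and over $A$-stable estimators for any fixed $A\ge1$. The same exponent governs the least worst-case total variation error of selection rules.*

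*(ii) For fixed $\kappa>1$ and $v\ge0$, the least worst-case bias over $e^{vM}$-stable estimators is $e^{-(\mathcal E_v(\kappa)+o(1))M}$.*

*(iii) Uniformly in $\kappa\ge2$, as $\varepsilon\to0$, the least $M$ for which a convex estimator has bias at most $\varepsilon$ is*

$$\frac{\log(1/\varepsilon)+O(\log\log(1/\varepsilon))}{\mathcal E(\kappa)}.$$

*Proof.* Part (i) combines Theorems 3.2 and 4.4. For selection rules, note that the bias under $\nu_p$ is $2H$ times the total variation error.

For (ii), the case $v=0$ is (i), and (3.5) is the required lower bound. For $v>0$, choose $0<v'<v$ and put $n=\lfloor t_{v'}(M-2)\rfloor$. Use the weights $U_jG_n[U_{-j}]/M$, whose estimator has mean $(1-C_n(\mu))r$ and hence bias at most $2q^n$. Lemma 4.2, with $K=M-1$ and $N=M-2$, bounds its norm by

$$2H\sqrt\kappa\,n\sqrt{\pi M}\,e^{v'M}\le He^{vM}$$

for large $M$. Now let $v'\uparrow v$. We have $t_{v'}\to t_v$, because $I(t)-\eta t$ is strictly increasing wherever it is positive.

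For (iii), put $L=\log(1/\varepsilon)$. The lower bound is (3.4). By Lemma 2.3, $\kappa\mathcal E(\kappa)$ lies between two positive absolute constants for $\kappa\ge2$. Thus $M=O(L/\mathcal E)$ implies $\mathcal E\cdot(2m+1)=O(\log L)$. Bound (4.4) now shows that $M=\lceil(L+C\log L)/\mathcal E\rceil$ suffices, for an absolute constant $C$ and all large $L$. □

The range $e^{2/\tau}$ may be much wider than the range a given anchor actually encounters. The next result shows that the exponent can be governed by the actual range, without knowing it.

For integers $i\le j$, put $J_{ij}=[e^{i/M},e^{(j+1)/M})$, and let $J_{ij}$ be empty if $i>j$. The *adaptive rule* finds the smallest $J_{ij}$ containing $U_1,\dots,U_M$ and applies Definition 4.3 to its closure.

**Theorem 4.6** (Unknown weight range). *The adaptive rule is convex. For every $0<a<b$, its worst-case bias over $\mathcal N(a,b)$ is $e^{-(\mathcal E(b/a)+o(1))M}$. It also satisfies (4.5) and the covariance conclusion of Theorem 4.4.*

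*Proof.* Let $J_{i_0j_0}$ be the smallest grid interval containing $[a,b]$. It has at most $M\log\kappa+2$ cells and endpoint ratio at most $\kappa_M=\kappa e^{2/M}$. Convexity, (4.5) and the covariance conclusion follow from Theorem 4.4 and its proof, applied to the grid subintervals.

Write $\hat r_{ij}$ for the rule associated with $J_{ij}$. The exponent $\mathcal E$ decreases with $\kappa$, while $m$ is nondecreasing in $\kappa$. For large $M$, all these rules therefore have bias at most

$$\delta_M=4\exp\big(-\mathcal E(\kappa_M)(M-2m(\kappa_M)-1)\big)=e^{-(\mathcal E(\kappa)+o(1))M}$$

on their respective classes.

Let $\chi_{ij}$ indicate that all sampled weights lie in $J_{ij}$. The indicator that $J_{ij}$ is the selected interval equals

$$\chi_{ij}-\chi_{i+1,j}-\chi_{i,j-1}+\chi_{i+1,j-1}.$$

Put $f_{ij}=\nu(U\in J_{ij})^M\,r(\nu\mid U\in J_{ij})$, with value zero when the probability is zero.

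Conditional on $\chi_{kl}=1$, the sample is i.i.d. from $\nu(\cdot\mid U\in J_{kl})$. If $J_{kl}\subset J_{ij}$, this conditional law belongs to the class for which $\hat r_{ij}$ was designed. Hence

$$\big\|\mathbb E[\hat r_{ij}\chi_{kl}]-f_{kl}\big\|\le H\delta_M.$$

The mean of the adaptive rule is consequently within $4(M\log\kappa+2)^2H\delta_M$ of

$$\sum_{i_0\le i,j\le j_0}\big(f_{ij}-f_{i+1,j}-f_{i,j-1}+f_{i+1,j-1}\big)=f_{i_0j_0}=r.$$

The matching lower bound is (3.4). □

**Analysis.** The exponent $\mathcal E_v$ reaches the unrestricted Chebyshev exponent $\eta$ exactly when $v\ge\log(2q)$. For $\kappa\le9$, convex weights already achieve it. For $\kappa>9$, achieving it forces worst-case first moment at least $H(2q)^Me^{-o(M)}$. With the full cosine range, the transition occurs at $\tau=1/\log3$. At every temperature, signed weights of bounded total size give no better exponent than nonnegative weights.

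## 5. Numerical values and micro-batch analysis

### 5.1. Comparison with rejection sampling and IMH

Rejection sampling, with the last negative as a fallback, produces the law (4.8) with $Q(u)=(1-u/b)^{M-1}$. IMH started from the first negative contracts at rate at most $1-\mu/b$ [7].

On $\nu_p$, IMH is a two-state chain with second eigenvalue $1-\mu/b$, so it produces the same law as rejection sampling. Taking $p=1/M$ shows that both methods have worst-case exponent exactly $-\log(1-1/\kappa)$. By Lemma 2.3, neither is optimal for any $\kappa>1$.

**Table 1.** Worst-case bias exponents, evaluated from (2.2).

| $\kappa$ | $\tau=2/\log\kappa$ | Unrestricted, $\eta$ | Convex optimum, $\mathcal E$ | IMH | $\mathcal E$/IMH |
|---|---|---|---|---|---|
| $3$ | 1.82 | 1.317 | 1.317 | 0.405 | 3.25 |
| $9$ | 0.910 | 0.693 | 0.693 | 0.118 | 5.88 |
| $25$ | 0.621 | 0.405 | 0.295 | 0.0408 | 7.22 |
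| $100$ | 0.434 | 0.201 | 0.0784 | 0.0101 | 7.80 |
| $10^4$ | 0.217 | 0.0200 | 0.000800 | 0.000100 | 8.00 |

### 5.2. Micro-batch limits

The constant in $m$ is conservative, so (4.4) improves on IMH only when $M/\kappa$ is large. For small $M$, one can choose $Q$ directly and check the vertices.

For example, take $a=1$, $b=3$, $M=4$ and $Q=C_3$. When the other three negatives contain $0,1,2,3$ weights equal to $b$, the polar forms take the values

$$26R[\cdot]=25,\ \tfrac{43}3,\ 9,\ 9,\qquad 26Q[\cdot]=1,\ -5,\ 5,\ -1.$$

Thus (4.3) is convex. Convexity of the absolute value gives

$$\frac{\mathbb E|U-\mu|}\mu\le\frac{2(\mu-a)(b-\mu)}{(b-a)\mu}\le2q.$$

By (4.8), the worst-case bias is at most $2q/26<0.021$. IMH with four negatives has bias $\frac8{21}(\frac47)^3H>0.071H$ on $\nu_{1/7}$.

For wide score ranges, no comparable improvement is possible.

**Proposition 5.1** (Wide score ranges). *If $M\le\kappa$ and $\|\hat r\|\le H$ always, then*

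$$\operatorname{bias}(\hat r)\ge\big(1-\sqrt{M/\kappa}\big)^2.$$

*Proof.* With $F$ as in Lemma 3.1, we have $|F(p)-F(0)|\le2Mp$, since weight $b$ appears with probability at most $Mp$. Meanwhile, $\varrho(p)-\varrho(0)\ge2\kappa p/(1+\kappa p)$. The bias is therefore at least $\kappa p/(1+\kappa p)-Mp$. Choose $\kappa p=\sqrt{\kappa/M}-1$. □

For the full cosine range at $\tau=0.1$ and batch size at most five, this bound exceeds $0.999$. The estimator $\hat r=0$ has worst-case bias $1$. Thus no convex reweighting repairs the worst-case bias in this regime, which supports the decision in [1] to change the objective.

## 6. Conclusions

For a fixed anchor, i.i.d. negatives, bounded gradient factors and weights of ratio at most $\kappa$, we have determined the optimal exponential rate at which a stable estimator can remove the finite-negative bias. A convex rule attains it without knowing the weight range and with the leading covariance of InfoNCE. As $\varepsilon\to0$ and $\kappa\to\infty$, the optimal convex rule for a known range needs $(1+o(1))\,(\kappa/8)\log(1/\varepsilon)$ negatives.

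These results concern the worst-case conditional bias of one gradient evaluation. We have not run training experiments or proved convergence of an optimizer. The exact convex optimum at each finite $M$ remains open.
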